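# Continuous Behavioural Function Equilibria in Bayesian Games: Necessary and Sufficient Conditions on the Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zhang [4] proved that a Bayesian game with strictly quasi-concave expected utilities has a continuous equilibrium, with equi-continuous behavioural functions. They assumed a growth condition, a Lipschitz condition and setwise continuity of the beliefs. In this paper, we remove the first two assumptions and replace the third by two weaker conditions on the common prior, which allow different types to hold mutually singular beliefs. We then prove that these conditions are necessary for equi-continuity of equilibria along convergent sequences of games. They are necessary for existence itself when an uninformed player and Hilbert cube action spaces are admitted. For smooth, strongly concave two-player games, the exact condition for well-posedness is that the belief operator be a Riesz operator.

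## 1 Introduction

Continuity of equilibrium behaviour in the players' types underlies polynomial approximation schemes for Bayesian games. Meirowitz [11] obtained continuous equilibria from Schauder's theorem by assuming that best responses are equi-continuous. Guo, Xu and Zhang [4, Theorem 3.2] derived that property from five conditions:

- (a) continuous utilities and strictly quasi-concave expected utilities;
- (b) continuity, in a player's type, of the probability he assigns to each measurable set;
- (c) uniform power growth of the expected loss away from the optimal action;
- (d) uniform Lipschitz continuity of the expected utility in the type;
- (e) compact and convex type and action spaces.

Tao and Xu extended the approach to coupled constraints [15] and to risk-averse players [16]. In the latter paper, equi-continuity comes from strong convexity and continuity of the beliefs in total variation. Su and Xu [14] obtained existence and uniqueness when the best response is a contraction. These results give sufficient conditions only.

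A separate literature studies measurable, possibly mixed, equilibria. Milgrom and Weber [12] and Balder [1] assume that the prior is absolutely continuous with respect to the product of its marginals, and Kojevnikov and Song [8] treat dominated beliefs without a common prior. Absolute continuity of the prior is neither sufficient nor necessary for continuous equilibria; see Examples 2.1 and 5.1.

The contributions of this paper are the following.

- We prove existence, continuity and uniform stability of equilibria under (a) and two conditions (C) and (W) on the prior (Theorem 3.1). Both hold when all players but one satisfy (b) (Proposition 3.1). Thus (c) and (d) can be deleted from the theorem of [4].
- We prove that (C) and (W) are necessary (Theorems 4.1 and 4.3). With two players, (W) alone is the exact condition.
- We give the corresponding spectral characterization for smooth, strongly concave games (Theorem 4.2).

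Section 2 describes the model. Section 3 treats sufficiency and Section 4 necessity. Section 5 gives examples, including contests.

## 2 The model

There are $n\ge2$ players. Player $i$ has a compact metric type space $\Theta_i$ and a nonempty compact convex action space $\mathcal A_i$ in a separable Hilbert space. The common prior $\eta$ on $\Theta=\prod_i\Theta_i$ has marginals $\eta_i$ of full support. The conditional distributions $\eta_i(\cdot|\theta_i)$ are weakly continuous in $\theta_i$.

Let $X$ be the disjoint union of the $\Theta_i$ and let $\mu=\frac1n\sum_i\eta_i$. The *belief operator* is the Markov kernel
$$
Kh(\theta_i)=\frac1{n-1}\sum_{j\ne i}\int h(\theta_j)\,d\eta_i(\theta_{-i}|\theta_i).
$$
It maps $C(X)$ to itself, preserves $\mu$, and is self-adjoint on $L^2(\mu)$. The norm $\|\cdot\|_1$ and the abbreviation "a.e." refer to $\mu$ unless another measure is named.

A *profile* is a Borel map $f$ on $X$ whose restriction $f_i$ to $\Theta_i$ takes values in $\mathcal A_i$. For $x=\theta_i$ put
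$$
\rho(a,f,x)=\int u_i(a,f_{-i}(\theta_{-i}),\theta)\,d\eta_i(\theta_{-i}|\theta_i).
$$
A game is *admissible* if it satisfies (a): each $u_i$ is continuous and each $\rho(\cdot,f,x)$ is strictly quasi-concave. We write $\Psi f(x)$ for the unique maximizer.

**Definition 2.1 (Equilibria and well-posedness).** A profile $f$ is an *$\epsilon$-equilibrium* if $\rho(f(x),f,x)\ge\max_a\rho(a,f,x)-\epsilon$ for every $x\in X$, and an *equilibrium* if $\epsilon=0$. A game is *well posed* if it has an equilibrium, all its equilibria are continuous, and every sequence of $\epsilon_k$-equilibria with $\epsilon_k\to0$ has a subsequence converging uniformly to an equilibrium.

In particular, the equilibria of a well-posed game form a nonempty equi-continuous set. Four comments will be used below.

1. If $\rho(\cdot,f^k,x)$ converges uniformly to a function with a unique maximizer, then its $\epsilon_k$-maximizers converge to that point as $\epsilon_k\to0$. This applies when $f^k$ converges $K(x,\cdot)$-a.e. Hence $\Psi$ is well defined and continuous on the $L^1(\mu)$-classes of profiles. It also preserves continuity of profiles.

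2. A *tracking game* has $u_i=-|a_i-\phi_i(a_{-i},\theta)|^2$ with continuous *targets* $\phi_i$. Then $\Psi f(\theta_i)$ is the projection of $\mathbb E[\phi_i|\theta_i]$ onto $\mathcal A_i$. Targets depending only on $\theta_{-i}$ show that weak continuity of the beliefs is needed if all games are to have continuous equilibria.

3. A game is *regular* if each $u_i$ is continuous and uniformly strongly concave in $a_i$, with a continuous gradient $\nabla_{a_i}u_i$ that is uniformly Lipschitz in $a_{-i}$. The first order conditions then give a constant $L$ such that
$$
|\Psi f-\Psi g|\le L\,K|f-g|,\tag{2.1}
$$
and such that $\|\Psi f-f\|_\infty\le L\sqrt\epsilon$ for every $\epsilon$-equilibrium $f$.

4. Continuous profiles are dense among profiles in $L^1(\nu)$ for every finite measure $\nu$. This follows by approximating and then projecting onto $\mathcal A_i$.

**Example 2.1 (A prior with a density and no continuous equilibrium).** Let $\eta$ be uniform on $\{\theta\in[-1,1]^2:\frac12\le\theta_1/\theta_2\le2\}$, with type $0$ certain that the rival has type $0$. Take $\mathcal A_i=[-1,1]$ and targets $a_{-i}+\theta_i$. On the positive types, an equilibrium satisfies $f=\min(1,Kf+\theta_i)\ge Kf$. The functions $f$ and $Kf$ have the same integral over those types, so $f=1$ a.e. there. Likewise $f=-1$ a.e. on the negative types.

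## 3 Existence and equi-continuity of equilibria

For Borel $E\subset X$, let $B_pE=\{x:K(x,E)\ge p\}$. This is a version of the $p$-belief operator of Monderer and Samet [13].

**Assumption 3.1.**

**(C)** If $h_i^k:\Theta_i\to[-1,1]$ are Borel and, for at least one $i$, $h_i^k\to0$ weakly in $L^2(\eta_i)$, then $\mathbb E\prod_{i=1}^n h_i^k(\theta_i)\to0$.

**(W)** For every sequence $p_1,p_2,\ldots$ in $(0,1]$ there are $m\ge1$ and $\delta>0$ such that
$$
\mu(E)<\delta\quad\Longrightarrow\quad B_{p_1}B_{p_2}\cdots B_{p_m}E=\emptyset .
$$

Condition (C) says that the players cannot coordinate on arbitrarily fine features of their types. Condition (W) says that sufficiently rare events cannot sustain long chains of higher order beliefs. Given $m$, $(p_j)$ and $E$, we write $E_m=E$ and $E_j=B_{p_{j+1}}E_{j+1}$ for $0\le j<m$.

We do not prove equi-continuity of best responses. We find a fixed point in $L^1$ by (C) and then regularize it by (W).

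The first lemma uses Young measures, as in [1, 12], and the following standard form of Dvoretzky–Wald–Wolfowitz purification [3]. Let $\lambda$ be a finite atomless measure, $\sigma$ a probability kernel into a compact metric space, and $G(y,a)\in\mathbb R^d$ bounded, measurable in $y$ and continuous in $a$. Then some measurable $b$ satisfies $\int G(y,b(y))\,d\lambda=\iint G\,d\sigma\,d\lambda$.

**Lemma 3.1 (Compactness of best responses).** Assume (C). In an admissible game, every sequence of profiles $f^k$ has a subsequence along which, for a.e. $x$, $\rho(\cdot,f^k,x)$ converges uniformly to a function with a unique maximizer.

**Proof.** Pass to a subsequence such that the law of $(\theta_j,f_j^k(\theta_j))$ converges weakly to $\eta_j\otimes\sigma_j$ for each $j$, where $\sigma_j$ is a probability kernel. For continuous $\psi_j$, the functions $h_j^k=\psi_j(\cdot,f_j^k)$ then converge weakly in $L^2(\eta_j)$ to $h_j=\int\psi_j(\cdot,a)\,\sigma_j(da|\cdot)$.

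The $L^1(\eta_i)$-norm of
$$
\mathbb E\Big[\prod_{j\ne i}h_j^k-\prod_{j\ne i}h_j\,\Big|\,\theta_i\Big]
$$
is its integral against its own sign. By telescoping, this integral is a sum of terms as in (C), so it tends to zero. Take the $\psi_j$ from countable dense sets and extract a diagonal subsequence. For a.e. $x=\theta_i$, the conditional law of $(\theta_{-i},f_{-i}^k(\theta_{-i}))$ then converges weakly to $\eta_i(\cdot|x)\otimes\bigotimes_{j\ne i}\sigma_j$.

Fix such an $x$. By uniform continuity of $u_i$, $\rho(\cdot,f^k,x)$ converges uniformly to the expected utility $\bar\rho$ against $\sigma_{-i}$. Let $\lambda_j$ be the $\Theta_j$-marginal of $\eta_i(\cdot|x)$. If $y$ is an atom of $\lambda_j$ and $a$ is a cluster point of $f_j^k(y)$, the limit law gives mass at least $\lambda_j(\{y\})$ to $(y,a)$. Thus $\sigma_j$ is pure at the atoms of $\lambda_j$.

Suppose $a\ne a'$ both maximize $\bar\rho$. Purify the $\sigma_j$ one at a time on the atomless parts of the $\lambda_j$, preserving the expected utilities of $a$, $a'$ and $(a+a')/2$. The resulting profile contradicts strict quasi-concavity at $x$. ∎

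**Lemma 3.2 (Removal of null sets).** Assume (W). If $Z$ is Borel, $\mu(Z)=0$ and $K(x,Z)>0$ for all $x\in Z$, then $Z=\emptyset$.

**Proof.** Otherwise start a Markov chain $(X_j)$ with kernel $K$ at a point of $Z$. Put $b_0=1$. Given $b_j$, choose $p_{j+1}\in(0,1]$ with
$$
\mathbb P\big(X_j\in Z,\ K(X_j,Z)<2p_{j+1}\big)\le b_j/2,
$$
and put $b_{j+1}=b_jp_{j+1}/2$. Take $m$ from (W) and $E=Z$, so that $E_0=\emptyset$.

We claim that $\mathbb P(X_j\in Z\setminus E_j)\ge b_j$. This holds for $j=0$. If it holds for $j<m$, then with probability at least $b_j/2$ we have both $K(X_j,Z)\ge2p_{j+1}$ and $K(X_j,E_{j+1})<p_{j+1}$. This gives the claim for $j+1$. For $j=m$ the claim is absurd. ∎

**Lemma 3.3 (From pointwise to uniform convergence).** Assume (W). In an admissible game, let $\epsilon_k$-equilibria $f^k$, with $\epsilon_k\to0$, converge pointwise to an equilibrium $f$. Then $f$ is continuous and the convergence is uniform.

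**Proof.** It suffices to show that $x_k\to x_0$ implies $f^k(x_k)\to f(x_0)$. Applied to $f^k=f$, this gives continuity, and uniform convergence then follows by compactness. Rescale the action spaces to have diameter at most $1$, and put $D_k(x,x')=|f(x)-f^k(x')|$. Suppose that $D_k(x_0,x_k)>c_0>0$ along a subsequence.

For types $x,x'$ of the same player, couple their beliefs optimally for the Kantorovich distance, measurably in $(x,x')$ [17, Corollary 5.22]. Draw from this coupling and retain the two types of a uniformly chosen rival. This defines a kernel $Q$ on pairs, with marginals $K(x,\cdot)$ and $K(x',\cdot)$.

Let $(X_j,X_j')$ be the $Q$-chain started at $(x_0,x_k)$. The law of $X_j$ does not depend on $k$. The beliefs are uniformly continuous for the Kantorovich distance, so $d(X_j,X_j')\to0$ in probability as $k\to\infty$, for each $j$.

The function
$$
\gamma(x,c)=\inf\{\rho(f(x),f,x)-\rho(a,f,x):|a-f(x)|>c\}
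$$
is Borel in $x$ and takes values in $(0,\infty]$. For every $q>0$ there is $r(q)\in(0,1]$ such that
$$
D_k(x,x')>c,\quad\gamma(x,c)\ge q,\quad\max\{d(x,x'),\epsilon_k\}\le r(q)
\quad\Longrightarrow\quad QD_k(x,x')\ge r(q).\tag{3.1}
$$
Indeed, the first two hypotheses force $\|\rho(\cdot,f,x)-\rho(\cdot,f^k,x')\|_\infty\ge(q-\epsilon_k)/2$. By the coupling and uniform continuity of $u_i$, this norm is uniformly small when $d(x,x')$ and $QD_k(x,x')$ are small.

Put $b_0=1$. Given $b_j$ and $c_j$, choose $q_j>0$ with $\mathbb P(\gamma(X_j,c_j)<q_j)\le b_j/4$, and set
$$
c_{j+1}=r(q_j)/2,\qquad p_{j+1}=r(q_j)/4,\qquad b_{j+1}=b_jp_{j+1}/2 .
$$
These numbers do not depend on $k$. Take $m,\delta$ from (W). Choose a continuous profile $g$ with
$$
\mu(|g-f|>c_m/4)<\delta/2,\qquad\mathbb P\big(|g(X_m)-f(X_m)|>c_m/4\big)<b_m/2 .
$$
For large $k$, the set $E=\{|f^k-g|>c_m/2\}$ has $\mu(E)<\delta$, so $E_0=\emptyset$.

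Let $H_j=\{D_k(X_j,X_j')>c_j,\ X_j'\notin E_j\}$. Then $\mathbb P(H_0)=1$. Suppose $\mathbb P(H_j)\ge b_j$ with $j<m$. For large $k$, the hypotheses of (3.1), with $c=c_j$ and $q=q_j$, hold on a part of $H_j$ of probability at least $b_j/2$. On that part, the next pair has $D_k>c_{j+1}$ with conditional probability at least $2p_{j+1}$, while $X_{j+1}'\in E_{j+1}$ has conditional probability less than $p_{j+1}$. Hence $\mathbb P(H_{j+1})\ge b_{j+1}$.

So $\mathbb P(H_m)\ge b_m$. But on $H_m$, either $|f(X_m)-g(X_m)|$ or $|g(X_m)-g(X_m')|$ exceeds $c_m/4$. Therefore $\mathbb P(H_m)\le b_m/2+o(1)$, a contradiction. ∎

**Theorem 3.1 (Existence of continuous equilibria).** Under (C) and (W), every admissible game is well posed.

**Proof.** The classes of profiles form a closed convex subset of $L^1(\mu)$. On this set $\Psi$ is continuous, and its range is relatively compact by Lemma 3.1. Schauder's theorem gives a profile $f^0$ with $\Psi f^0=f^0$ a.e.

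Put $f^{k+1}=\Psi f^k$. All these profiles agree a.e., so the Borel set $Z$ on which $f^k$ diverges is null. If $K(x,Z)=0$, then $f^{k+1}(x)$ converges by comment 1, so $x\notin Z$. Lemma 3.2 gives $Z=\emptyset$. By comment 1 again, the pointwise limit is an equilibrium. Every equilibrium is continuous, by Lemma 3.3 applied to a constant sequence.

Now let $f^k$ be $\epsilon_k$-equilibria with $\epsilon_k\to0$. By Lemma 3.1, a subsequence converges a.e. The same argument with $Z$ shows that it converges everywhere to an equilibrium. Lemma 3.3 makes the convergence uniform. ∎

**Proposition 3.1 (Sufficient conditions for (C) and (W)).**

(i) If $\eta\ll\bigotimes_i\eta_i$, then (C) holds.

(ii) If, for some $m$, $K^m(\cdot,E)$ is continuous for every Borel $E$, then (W) holds.

(iii) If $\eta_i(S|\cdot)$ is continuous for every Borel $S$ and every $i<n$, then (C) and (W) hold.

**Proof.** Part (i). Approximate the density in $L^1$ by finite sums of products of bounded functions. For each product, the integral in (C) factorizes and tends to zero.

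Part (ii). For a null set $F$, $K^m(\cdot,F)$ vanishes a.e., hence everywhere. If $\mu(E^k)\le2^{-k}$, the sets $\bigcup_{l\ge k}E^l$ decrease to a null set. Dini's theorem therefore shows that $\sup_xK^m(x,E)\to0$ as $\mu(E)\to0$. Since $K^m(\cdot,E)\ge p_1\cdots p_m$ on $E_0$, (W) follows.

Part (iii). For $i<n$, every belief of player $i$ vanishes on the null sets of the marginal $\eta_{-i}$, as in Part (ii). Hence $\eta\ll\eta_i\otimes\eta_{-i}$. Taking marginals on $(\theta_i,\ldots,\theta_n)$ for $i=1,\ldots,n-1$ gives $\eta\ll\bigotimes_i\eta_i$.

The Dini argument gives $\sup_{x\notin\Theta_n}K(x,E)\to0$ as $\mu(E)\to0$. Also $\mu(B_pE)\le\mu(E)/p$. So, for small $\mu(E)$, both $B_{p_2}E$ and $B_{p_1}B_{p_2}E$ lie in $\Theta_n$. As $K(x,\Theta_n)=0$ for $x\in\Theta_n$, the second set is empty. ∎

**Remark 3.1.** The proof in [4] does not use the prior, and our argument recovers that generality. Let the beliefs be arbitrary kernels satisfying (b). Consider an admissible game which satisfies (c), or in which each $u_i$ is strictly concave in $a_i$.

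A mixture $\nu_i$ of the beliefs of a dense sequence of types dominates all beliefs of player $i$. Let $\mu$ be the average of the one-player marginals of the $\nu_i$. Then $K(x,\cdot)\ll\mu$ for all $x$, and Dini's theorem gives (W).

To obtain Lemma 3.1, choose a subsequence along which the laws of $(\theta_{-i},f_{-i}^k)$ under $\nu_i$ converge. They then converge under every measure dominated by $\nu_i$. The limiting expected utility inherits the growth inequality or strict concavity, so its maximizer is unique. The rest of the proof of Theorem 3.1 is unchanged, and (d) is not needed.

## 4 Necessity of the conditions

### 4.1 A spectral condition

Define
$$
\beta_m=\inf_{\delta>0}\ \sup\{K^m(x,E):x\in X,\ \mu(E)<\delta\}.
$$
If $0\le h_k\le M$ and $\|h_k\|_1\to0$, then
$$
\limsup_k\|K^mh_k\|_\infty\le M\beta_m.\tag{4.1}
$$
Taking $h_k=K^l1_{E^k}$ with $\mu(E^k)\to0$ gives $\beta_{m+l}\le\beta_m\beta_l$. Hence $r=\lim\beta_m^{1/m}$ exists, and $\beta_m\ge r^m$. We say that **(R)** holds if $r=0$.

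The operator $K$ on complex $C(X)$ is a *Riesz operator* if $\lambda-K$ is Fredholm for every $\lambda\ne0$. Its nonzero spectrum then consists of isolated eigenvalues of finite algebraic multiplicity. Parts (ii) and (iii) of the next lemma are variants of known facts on Doeblin conditions and symmetric operators [5, 9]. We include proofs in the form needed here.

**Lemma 4.1 (Properties of the belief operator).**

(i) (W) implies (R).

(ii) If $K$ is a Riesz operator, then (R) holds.

(iii) Assume (R), and let $w:\Theta\to[0,1]$ be Borel. The operator $K_w$, obtained by inserting the factor $w(\theta)$ in the definition of $K$, is compact on $L^2(\mu)$. In particular, (R) implies (C) when $n=2$.

**Proof.** Part (i). Suppose $r>0$ and put $L=2/r$. For each $m$, choose $E$ with $\|K^m1_E\|_\infty\ge r^m/2$ and with measure so small that $h=\sum_{j=0}^mL^jK^j1_E$ has $\|h\|_1\le1$. Then $\|h\|_\infty\ge2^{m-1}$, and $h_m=h/\|h\|_\infty$ satisfies
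$$
h_m\le LKh_m+2^{1-m},\qquad\|h_m\|_1\le2^{1-m}.
$$
Put $p_j=\frac12(4L)^{-j}$. For fixed $j\ge1$ and large $m$, $h_m(x)\ge p_{j-1}$ implies $Kh_m(x)\ge2p_j$, and hence $x\in B_{p_j}\{h_m\ge p_j\}$. For every fixed $l$ and large $m$, it follows that
$$
\emptyset\ne\{h_m\ge\tfrac12\}\subset B_{p_1}\cdots B_{p_l}\{h_m\ge p_l\}.
$$
Since $\mu(h_m\ge p_l)\to0$, (W) fails.

Part (ii). Let $P$ be the spectral projection for $\{|\lambda|\ge\epsilon\}$. For a suitable polynomial $q$, the ranges of $P$ and $P^*$ are $\ker q(K)$ and $\ker q(K^*)$, and they have the same finite dimension. The map $h\mapsto h\mu$ is injective and intertwines $K$ with $K^*$. Thus the range of $P^*$ is a finite dimensional space of measures with continuous densities. Write
$$
K^m(x,\cdot)=K^{*m}P^*\delta_x+K^{*m}(I-P^*)\delta_x .
$$
The first term has a density bounded uniformly in $x$. The second has total variation at most $\epsilon^m$ for large $m$. Hence $\beta_m\le\epsilon^m$ for large $m$.

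Part (iii). Choose $m,\delta$ such that $K^m(\cdot,E)\le\epsilon^m$ whenever $\mu(E)<\delta$. Let $k(x,y)$ be a jointly measurable density of the absolutely continuous part of $K_w^m(x,\cdot)$. The kernel $k1_{\{k\le2/\delta\}}$ is Hilbert–Schmidt.

The remainder $R(x,\cdot)\le K^m(x,\cdot)$ is carried by a set of measure at most $\delta/2$, so $R1\le\epsilon^m$. The Cauchy–Schwarz inequality gives $(Rh)^2\le\epsilon^mK^m(h^2)$, and therefore $\|R\|_{L^2\to L^2}\le\epsilon^{m/2}$. Since $K_w$ is self-adjoint, its essential norm is at most $\sqrt\epsilon$. Let $\epsilon\to0$. ∎

**Lemma 4.2 (Regularization).** Assume (R) and consider a regular game.

(i) If $\Psi f=f$ a.e., then $\Psi^mf$ converges uniformly to a continuous equilibrium. In particular, every equilibrium is continuous.

(ii) If $\|\Psi f^k-f^k\|_1\to0$, there are continuous profiles $g^k$ with $\|g^k-f^k\|_1\to0$ and $\|\Psi g^k-g^k\|_\infty\to0$.

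**Proof.** Let $\Delta$ bound the diameters of the action spaces. By (2.1) and (4.1),
$$
\|f^k-h^k\|_1\to0\quad\Longrightarrow\quad\limsup_k\|\Psi^mf^k-\Psi^mh^k\|_\infty\le\Delta L^m\beta_m,\tag{4.2}
$$
and $\sum_mL^m\beta_m<\infty$.

Part (i). Applied to $f$ and $\Psi f$, (4.2) shows that $\Psi^mf$ is uniformly Cauchy. Applied to $f$ and continuous approximations of $f$, it shows that the limit is a uniform limit of continuous profiles.

Part (ii). Take continuous $h^k$ with $\|h^k-f^k\|_1\to0$. For fixed $m$, we have $\|\Psi^mh^k-f^k\|_1\to0$, and (4.2) applies to the pair $\Psi h^k,h^k$. Put $g^k=\Psi^{m(k)}h^k$, with $m(k)\to\infty$ sufficiently slowly. ∎

### 4.2 Necessity for equi-continuity

The next lemma turns a failure of (C) into oscillating approximate equilibria. It uses a splitting of Brezis–Lieb type [2].

**Lemma 4.3 (Oscillating approximate equilibria).** Suppose (R) holds and (C) fails. Then some regular tracking game with $\mathcal A_i=[-1,1]$ has continuous profiles $g^k$ with $\|\Psi g^k-g^k\|_\infty\to0$ and with no $L^1$-convergent subsequence.

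**Proof.** Call a nonempty set $S$ of players *resonant* if
$$
H(v^k):=\mathbb E\Big[w(\theta)\prod_{j\in S}v_j^k(\theta_j)\Big]\not\to0
$$
for some continuous $w$ and some uniformly bounded, weakly null sequences $v_j^k$. For a non-resonant set, the limit is zero for all bounded Borel $w$, by approximation.

Take sequences violating (C), pass to weak limits, and expand the product around these limits. This shows that a resonant set exists. Singletons are not resonant, and by Lemma 4.1(iii) neither are pairs. Fix a minimal resonant $S$, so that $|S|\ge3$. We may assume $|w|\le1$, $|v_j^k|\le1$ and $H(v^k)\ge c>0$. Put
$$
\kappa=c/n,\qquad\|v\|^2=\sum_{j\in S}\mathbb Ev_j^2,\qquad J(v)=H(v)-\tfrac\kappa2\|v\|^2 .
$$
By minimality, for bounded $v$ and uniformly bounded, weakly null $y^k$,
$$
J(y^k+v)=J(y^k)+J(v)+o(1).\tag{4.3}
$$

Next, $H(v)=o(\|v\|^2)$ as $\|v\|\to0$ with $|v_j|\le2$. To see this, label three members of $S$ as $1,2,3$, fix $t>0$, and let $F=\{|v|>t\}\subset X$. Then $\mu(F)\le\|v\|^2/t^2$ and
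$$
\mathbb E|v_1v_2v_3|\le t\|v\|^2+8n^2\langle1_F,K1_F\rangle .
$$
Compactness of $K$ gives $\langle1_F,K1_F\rangle=o(\mu(F))$, and $t$ is arbitrary. We can therefore fix $s\in(0,1)$ such that
$$
J(v)\le-\tfrac\kappa4\|v\|^2\quad\text{if }\|v\|\le s\text{ and }|v_j|\le2.\tag{4.4}
$$

Consider weakly convergent sequences $f^k\rightharpoonup f$ of $[-1,1]$-valued profiles, zero for players outside $S$, along which $J(f^k-f)$ converges. Let $V\ge c/2$ be the supremum of these limits, and let $\epsilon=\min(V/2,\kappa s^2/16)$. Choose a sequence with limit above $V-\epsilon$, and a continuous profile $g$ close in norm to its weak limit.

Call a sequence *feasible* if $\|f-g\|\le s$. Its *value* is
$$
\lim J(f^k-g)=\lim J(f^k-f)+J(f-g),
$$
where we used (4.3). If $g$ was chosen close enough, the supremum $V'$ of the values of feasible sequences exceeds $V-\epsilon$. By (4.4) and the bound $J(v)\le2^n\|v\|$, a feasible sequence with value above $V-\epsilon$ satisfies
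$$
\|f-g\|<s/2,\qquad\liminf\|f^k-f\|\ge c':=2^{-n-1}V.\tag{4.5}
$$

Take the targets $\phi_i=0$ for $i\notin S$ and
$$
\phi_i=g_i(\theta_i)+\kappa^{-1}w(\theta)\prod_{j\in S\setminus\{i\}}\big(a_j-g_j(\theta_j)\big),\qquad i\in S.
$$
As a function of $f_i$, $J(f-g)$ equals $-\frac\kappa2\|f_i-\mathbb E[\phi_i|\theta_i]\|^2$ up to a constant. Moving $f_i$ a fraction $t$ of the way to $(\Psi f)_i$ therefore increases $J(f-g)$ by at least $\frac{t\kappa}2\|(\Psi f)_i-f_i\|^2$.

Take a feasible sequence with value at least $V'-\tau>V-\epsilon$, and make this move in every term with $t=s/4$. Each term moves by at most $s/2$. By (4.5), every subsequence of the new sequence has a feasible subsequence. Consequently
$$
\limsup_k\|(\Psi f^k)_i-f_i^k\|^2\le8\tau/(\kappa s).
$$
Moreover, weak convergence gives $\liminf\|f^k-h\|\ge c'$ for every fixed $h$.

Let $\tau\to0$, and select from each sequence one late term at distance at least $c'/2$ from all the earlier selections. Lemma 4.2(ii), applied to the selected profiles, completes the proof. ∎

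**Theorem 4.1 (Characterization of equi-continuity).** The following are equivalent.

(i) (C) and (W) hold.

(ii) Every admissible game is well posed.

(iii) For every sequence of tracking games with fixed action spaces in $\mathbb R^2$ and uniformly convergent targets, every sequence of continuous equilibria, one from each game, is equi-continuous.

If $n=2$, these statements are equivalent to (W) alone.

**Proof.** Theorem 3.1 gives (i)⇒(ii). The equilibria in (iii) are $\epsilon_k$-equilibria of the limit game, so (ii)⇒(iii). The last assertion follows from Lemma 4.1. Now assume (iii).

*Step 1: $K$ is a Riesz operator and (C) holds.* In a tracking game with actions in $\mathbb R^2$, let $g^k$ be continuous with $\|\Psi g^k-g^k\|_\infty\to0$. Then $\Psi g^k$ is an exact equilibrium for the targets
$$
\phi_i+\mathbb E\big[\phi_i(g_{-i}^k,\theta)-\phi_i((\Psi g^k)_{-i},\theta)\,\big|\,\theta_i\big],
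$$
which converge uniformly to $\phi_i$. Hence $g^k$ has a uniformly convergent subsequence.

Apply this with $\mathcal A_i$ the unit disc of $\mathbb C$ and $\phi_i=\frac1{\lambda(n-1)}\sum_{j\ne i}a_j$, where $\lambda\ne0$. It shows that every bounded sequence $e_k\in C(X)$ with $(\lambda-K)e_k\to0$ has a convergent subsequence. Equivalently, $\lambda-K$ has closed range and finite dimensional kernel.

The index of semi-Fredholm operators is locally constant [6, IV.5], and here it is zero for large $|\lambda|$. So $K$ is a Riesz operator. Lemma 4.1(ii) gives (R), and Lemma 4.3 then gives (C).

*Step 2: (W) holds.* Suppose it fails for $(p_j)$. Put $t_j=2^{-j-1}p_j$ and
$$
\omega_m(t)=\max_{1\le j\le m}2^{1-j}\min\{1,(t/t_j-1)^+\}.
$$
These Lipschitz functions converge uniformly as $m\to\infty$.

Fix $m$, and note that $\omega_m$ vanishes on $[0,\tau]$, where $\tau=\min_{j\le m}t_j$. Compactness of $K$ on $L^2$ gives $s\in(0,1/m)$ such that
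$$
\mu(K1_F>\tau)\le\mu(F)/2\quad\text{whenever }\mu(F)\le s.\tag{4.6}
$$
By outer regularity, there is an open $E$ with $\mu(E)\le s/2$ and $E_0\ne\emptyset$.

For $0\le g\le2^{-m}1_E$, put $\Phi_gz=K\max(g,\omega_m(z))$. When $g=2^{-m}1_E$, backward induction on $j$ gives $\Phi_g^{m-j+1}0\ge2^{-j}p_j$ on $E_{j-1}$. By monotone convergence, we can therefore choose a continuous $g$ with $\sup\Phi_g^m0\ge p_1/4$.

The iterates $\Phi_g^l0$ increase to an equilibrium $z_m$ of the regular tracking game with $\mathcal A_i=[0,1]$ and
$$
\phi_i=\frac1{n-1}\sum_{j\ne i}\max\{g(\theta_j),\omega_m(a_j)\}.
$$
By Lemma 4.2(i), $z_m$ is continuous. Put $F_l=E\cup\{\Phi_g^l0>\tau\}$. Then $\Phi_g^{l+1}0\le K1_{F_l}$, so (4.6) gives $\mu(F_l)\le s$ for all $l$, by induction. Thus $\|z_m\|_1\le1/m$, while $\sup z_m\ge p_1/4$.

Since $\mu$ has full support, $(z_m)$ is not equi-continuous. The targets converge uniformly as $m\to\infty$, which contradicts (iii). ∎

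**Theorem 4.2 (Spectral characterization for regular games).** Every regular game is well posed if and only if (C) holds and $K$ is a Riesz operator on $C(X)$. The latter condition may be replaced by (R). If $n=2$, (C) may be omitted.

**Proof.** If all regular games are well posed, then in each of them $\|\Psi g^k-g^k\|_\infty\to0$ yields a uniformly convergent subsequence. The argument of Step 1 above shows that $K$ is a Riesz operator and that (R) and (C) hold.

Conversely, by Lemma 4.1 it suffices to assume (C) and (R). The Schauder argument in Theorem 3.1 uses only (C), so Lemma 4.2(i) gives existence and continuity of equilibria.

Let $f^k$ be $\epsilon_k$-equilibria with $\epsilon_k\to0$. By Lemmas 3.1 and 4.2(i), a subsequence converges a.e. to an equilibrium $f$. For fixed $m$, comment 3 gives $\|\Psi^mf^k-f^k\|_\infty\to0$. Hence (4.2) gives $\limsup\|f^k-f\|_\infty\le\Delta L^m\beta_m$ for every $m$. ∎

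### 4.3 Necessity for existence

We now show that a failure of (C) or (W) can destroy all continuous equilibria.

**Lemma 4.4 (Best response chains without a continuous limit).** Suppose (C) or (W) fails. Then there are best response maps $\Psi_1,\Psi_2,\ldots$ of tracking games with $\mathcal A_i=[-1,1]$, integers $m_1<m_2<\cdots$, and continuous profiles $g^l$ such that
$$
z^l=\Psi_1\cdots\Psi_{m_l}g^l
$$
has no subsequence converging in $L^1$ to a continuous profile.

**Proof.** If (W) holds, then (R) holds and (C) fails. Let every $\Psi_j$ be the map of Lemma 4.3, and let $m_l=l$. Pass to a subsequence of the profiles in that lemma such that $\|\Psi^lg^l-g^l\|_\infty\to0$.

Now suppose (W) fails for $(p_j)$. For bounded Borel $h\ge0$, put
$$
M_jh=\min(1,Kh/p_j),\qquad T_m=M_1\cdots M_m .
$$
The maps $T_m$ are monotone and subadditive, and they preserve continuity and increasing limits. Moreover $T_mh\le K^mh/(p_1\cdots p_m)$, and $T_m1_E=1$ on $E_0$.

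Call an open set $U$ *$m$-sensitive* if, for every finite measure $\nu$ and every $\delta>0$, some continuous $h:X\to[0,1]$ satisfies $\nu(h)<\delta$ and $\sup_UT_mh>1/3$.

We claim that $X$ is $m$-sensitive. Otherwise there are $\nu,\delta$ such that $\nu(h)<\delta$ implies $T_mh\le1/3$. This implication extends to lower semicontinuous $h$ by monotone convergence, and then to Borel $h$ by majorization.

Choose $E^k$ with $\mu(E^k)\le2^{-k}$ and $\sup T_m1_{E^k}=1$. The sets $F_k=\bigcup_{l\ge k}E^l$ decrease to a $\mu$-null set $F$. Take a continuous $h:X\to[0,1]$ with $\nu(|h-1_F|)<\delta$. Then $T_mh\le T_m1_F+1/3=1/3$ a.e., hence everywhere. For large $k$ we also have $\nu(|h-1_{F_k}|)<\delta$, so $T_m1_{F_k}\le2/3$. This contradiction proves the claim.

A finite union of non-sensitive sets is non-sensitive, as one sees by adding the measures. By compactness, there is a point $y_m$ all of whose open neighbourhoods are $m$-sensitive. Let $x_0$ be a cluster point of $(y_m)$. Let $U_l$ be the open ball of radius $1/l$ about $x_0$, and choose increasing $m_l$ with $y_{m_l}\in U_l$.

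Using $\nu=\mu+K^{m_l}(x_0,\cdot)$, choose successively continuous $h_l$ and open neighbourhoods $V_l\subset U_l$ of $x_0$ such that $\zeta_l=T_{m_l}h_l$ satisfies
$$
\sup_{U_l}\zeta_l>\tfrac13,\qquad\zeta_l(x_0)<2^{-l-3},\qquad\|\zeta_l\|_1\le2^{-l-3}\mu(V_j)\quad(j<l),
$$
and $\zeta_1+\cdots+\zeta_l<1/8$ on $V_l$.

Let $\Psi_jf$ be the projection onto $[-1,1]$ of $K(f+h_l)/p_j$ if $j=m_l$, and of $Kf/p_j$ for all other $j$. Put $g^l=0$. Then $z^l$ increases to a limit $z$, and
$$
\zeta_l\le z^l\le\zeta_1+\cdots+\zeta_l .
$$
The mean of $z$ over $V_l$ is at most $1/4$, whereas $z>1/3$ on a nonempty open subset of $U_l$. Hence $z$ is not a.e. equal to any function continuous at $x_0$. ∎

In the next proof, an additional player pushes the others along a sequence with no continuous limit. The idea goes back to Klee's fixed-point-free maps on non-compact convex sets [7]; see also [10].

**Theorem 4.3 (Characterization of existence).** Add a player $0$ who has a single type and whose belief is $\eta$. Every admissible game among the $n+1$ players has a continuous equilibrium if and only if $\eta$ satisfies (C) and (W).

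**Proof.** The "if" part. The new player contributes a constant factor in (C), so (C) persists. The new type has prior mass $1/(n+1)$. Since $B_p$ increases measure by at most a factor $1/p$, none of $E_0,\ldots,E_m$ contains this type when $E$ has sufficiently small measure. On $X$, the new kernel is at most $K$. So (W) persists, and Theorem 3.1 applies.

The "only if" part. Suppose (C) or (W) fails. Take the objects of Lemma 4.4, and let $\phi^m$ be the targets of $\Psi_m$. After passing to a subsequence, the laws of $(x,z^l(x))$ under $\mu$ converge weakly to a measure $\pi$. No continuous profile $f$ has law $\pi$, since otherwise the test function $|a-f(x)|$ would give $\|z^l-f\|_1\to0$.

Let $(\psi_q)_{q\ge1}$ be dense in the unit ball of $C(X\times[-1,1])$, and put
$$
D(f)=\sum_q2^{-q-1}\Big|\int\psi_q(x,f(x))\,d\mu-\pi(\psi_q)\Big| .
$$
Then $D(f)>0$ for continuous $f$. Passing to a further subsequence, we may assume $D(z^l)<2^{-l}$. Let $I_l=[2^{-l},2^{1-l}]$. Choose continuous $\chi_l:[0,1]\to[0,1]$ equal to $1$ on $I_l$ and to $0$ on $I_{l'}$ whenever $|l-l'|\ge2$.

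Player $i\ge1$ chooses coordinates $a_i^{e,m}\in[-1,1]$, for $e\in\{0,1\}$ and $m\ge0$. Player $0$ chooses coordinates $y^{e,q}\in[-1,1]$. Put
$$
s(y)=\min_{e}\sum_q2^{-q-1}|y^{e,q}-\pi(\psi_q)|\in[0,1].
$$
Assign the following targets:

- to $y^{e,q}$, the target $\frac1n\sum_{i\ge1}\psi_q(\theta_i,a_i^{e,0})$;
- to $a_i^{e,m}$ with $m=m_l$ and $e\equiv l\pmod 2$, the target
$$
\chi_l(s(y))\,g^l(\theta_i)+\big(1-\chi_l(s(y))\big)\,\phi_i^{m+1}(a_{-i}^{e,m+1},\theta);
$$
- to every other $a_i^{e,m}$, the target $\phi_i^{m+1}(a_{-i}^{e,m+1},\theta)$.

A player's utility is minus a weighted sum of the squared distances of his coordinates from their targets. The weights are positive and small enough for uniform convergence. The action spaces are Hilbert cubes, and each utility is continuous and strictly concave in the player's own action. Best responses are computed coordinate by coordinate.

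Suppose a continuous equilibrium exists, with coordinates $f^{e,m}$ and $y$. Then
$$
s:=s(y)=\min_eD(f^{e,0})>0 .
$$
Choose $l$ with $s\in I_l$, and let $e\equiv l\pmod 2$. We have $\chi_l(s)=1$, and $\chi_{l'}(s)=0$ for all other $l'$ of the same parity. Hence $f^{e,m_l}=g^l$, and $f^{e,m}=\Psi_{m+1}f^{e,m+1}$ for $m<m_l$. Thus $f^{e,0}=z^l$, and
$$
s\le D(z^l)<2^{-l}\le s,
$$
a contradiction. ∎

The necessity in Theorems 4.1 and 4.2 uses only the original players and actions of dimension at most two. Theorem 4.3 uses an additional player and infinite dimensional actions. We do not know whether existence alone, in all finite dimensional games among the original players, forces (C) and (W).

## 5 Applications to singular beliefs and rent-seeking contests

**Example 5.1 (Mutually singular beliefs).** Let $\Theta_1=\Theta_2=[0,1]^2$ and let $\theta_1$ be uniform. Obtain $\theta_2$ from $\theta_1$ by a step of length $1/4$ in a uniformly distributed direction, reflected at the sides of the square. Distinct types hold mutually singular beliefs. Thus (b) fails for both players, as do the absolute continuity assumptions of [1, 8, 12].

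Unfold the square to a torus. There $K^2$ is convolution with the law of the sum of two independent steps, which has a density. Hence $K^2(\cdot,E)$ is continuous for every Borel $E$. By Proposition 3.1(ii) and Theorem 4.1, every admissible game with this prior is well posed.

**Example 5.2 (The role of (C) with three players).** Let $\eta$ be uniform on $\{\theta\in(\mathbb R/\mathbb Z)^3:\theta_1+\theta_2+\theta_3=0\}$. The types are pairwise independent, so (W) holds by Proposition 3.1(ii). However, $\mathbb E\prod_i\cos(2\pi k\theta_i)=1/4$ for all $k\ge1$. So (C) fails, and it cannot be omitted from Theorem 4.1 when $n=3$.

**Example 5.3 (Contests with interdependent values).** Let $\mathcal A_i=[\epsilon,\bar a_i]$ with $\epsilon>0$, and
$$
u_i(a,\theta)=v_i(\theta)\frac{a_i}{\sum_ja_j}-c_i(\theta)a_i,
$$
where $v_i>0$ and $c_i$ are continuous. The constrained contest of [4, Section 5] is the case of independent types with $v_i=1$ and $c_i=\theta_i$.

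This game is regular. By Theorem 4.2, it has a nonempty equi-continuous set of equilibria under any prior satisfying (C) and (R), including the prior of Example 5.1. Moreover, every sequence of approximations whose largest interim regret tends to zero has a subsequence converging uniformly to an equilibrium.

## References

[1] E. J. Balder, Generalized equilibrium results for games with incomplete information, *Math. Oper. Res.* 13 (1988).

[2] H. Brezis and E. Lieb, A relation between pointwise convergence of functions and convergence of functionals, *Proc. Amer. Math. Soc.* 88 (1983).

[3] A. Dvoretzky, A. Wald and J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, *Ann. Math. Statist.* 22 (1951). For compact action sets, see R. J. Aumann, Integrals of set-valued functions, *J. Math. Anal. Appl.* 12 (1965).

[4] S. Guo, H. Xu and L. Zhang, Continuous behavioural function equilibria and approximation schemes in Bayesian games with non-finite type and action spaces, arXiv:1710.04968.

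[5] H. Hennion, Quasi-compactness and absolutely continuous kernels, *Probab. Theory Related Fields* 139 (2007).

[6] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[7] V. Klee, Some topological properties of convex sets, *Trans. Amer. Math. Soc.* 78 (1955).

[8] D. Kojevnikov and K. Song, Existence of Bayesian equilibria in incomplete information games without common priors, arXiv:2504.16240.

[9] P. D. Lax, Symmetrizable linear transformations, *Comm. Pure Appl. Math.* 7 (1954).

[10] P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* 93 (1985).

[11] A. Meirowitz, On the existence of equilibria to Bayesian games with non-finite type and action spaces, *Econom. Lett.* 78 (2003).

[12] P. Milgrom and R. Weber, Distributional strategies for games with incomplete information, *Math. Oper. Res.* 10 (1985).

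[13] D. Monderer and D. Samet, Approximating common knowledge with common beliefs, *Games Econom. Behav.* 1 (1989).

[14] Z. Su and H. Xu, Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis, arXiv:2511.15457.

[15] Y. Tao and H. Xu, Generalized Bayesian Nash equilibrium with continuous type and action spaces, arXiv:2405.19721.

[16] Y. Tao and H. Xu, Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees, arXiv:2609.08274.

[17] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
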